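# When Can Vanishing Component Analysis Stop?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanishing Component Analysis (VCA) builds generators for the ideal of $m$ points in $\mathbb R^n$, one degree at a time. We ask how close an efficient procedure can come, on exact data, to the least degree $D$ in which this ideal is generated. Deciding whether $D\le t$ is coNP-hard for every fixed $t\ge2$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm approximates $D$ within a factor $o(\log m)$. VCA with zero tolerance attains the factor $O(\log m)$ in every dimension, so it is optimal up to a constant. We also give a randomized test of $D\le t$ for rational points. Its running time is $2^{O(m^{1/t})}$ times a polynomial for fixed $t$, and a polynomial of degree $O(1/\varepsilon)$ when $t\ge(\log m)^{1+\varepsilon}$. Under randomized ETH, both exponents are optimal up to constant factors.

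## 1. Introduction

Equations of low degree describe a data set more simply than equations of high degree. In the VCA algorithm of Livni et al. (2013), degree is also depth, since round $t$ produces the components of degree $t$. Livni et al. prove that the output on a set $S$ of $m$ points generates the vanishing ideal $I(S)$ and has degree at most $m$. Collinear points show that this bound is tight in the worst case.

Their brute-force method, however, is governed by a finer parameter: the least degree $D(S)$ of a generating set. VCA already holds a generating set after round $D(S)$, but it may continue past that round. How far can it overshoot, and could a better algorithm know when to stop?

We answer both questions for exact data, with the dimension $n$ part of the input.

- **No efficient procedure comes close.** It is coNP-hard to decide whether quadrics generate $I(S)$. Under ETH, polynomial time cannot approximate $D(S)$ within $o(\log m)$ (Theorems 3.1 and 3.4).
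- **VCA meets this limit.** Its output has degree at most $(D-1)\lceil \log m/\log\frac{D+1}{2}\rceil$, where $D=D(S)$. There are sets generated in degree at most $D$ on which it reaches $(D-1)\log(m+1)/\log D$ (Theorem 5.3 and Proposition 5.4).
- **Exact stopping has a threshold.** Generators of degree at most $\max\{D(S),\lceil(\log m)^{1+\varepsilon}\rceil\}$ can be found in randomized polynomial time for every fixed $\varepsilon>0$. Under randomized ETH, $\varepsilon$ cannot be replaced by $o(1)$ (Theorems 3.1 and 5.1).

## 2. Preliminaries and Problem Setup

Throughout, $S\subset\mathbb R^n$ has $m\ge2$ points, logarithms are to base 2, and $|a|$ is the sum of the coordinates of $a$.

**Definition 1 (Generating degree).** *Let $J_t$ be the ideal generated by the elements of $I(S)$ of degree at most $t$. Then $D(S)$ is the least $t$ with $J_t=I(S)$.*

We have $2\le D(S)\le m$. Since $J_t\subseteq I(S)$, equality holds exactly when $\dim\mathbb R[x]/J_t\le m$. It fails if $J_t$ has a complex zero outside $S$.

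**Definition 2 (Interpolation degree).** *$r(S)$ is the least $r$ such that every function on $S$ agrees with a polynomial of degree at most $r$.*

**Definition 3 (H-basis).** *A set $\{g_i\}\subset I(S)$ is an H-basis if every $f\in I(S)$ equals $\sum h_ig_i$ with $\deg h_ig_i\le\deg f$.*

We always run VCA with zero tolerance. It starts from a set $F_0$ containing one constant. The candidates in round 1 are the coordinates, and those in round $t>1$ are the products $F_{t-1}\cdot F_1$. Orthogonalization on $S$ turns the candidates into non-vanishing polynomials $F_t$ and vanishing polynomials $V_t$. Write $F^t,V^t$ for the unions up to round $t$. The evaluation vectors of $F^t$ are orthonormal, and the candidates of round $t$ lie in $\operatorname{span}(F^t\cup V_t)$.

The next lemma is Lemma 5.3 of Livni et al. with the degrees recorded.

**Lemma 2.1.** *$V^t$ generates $J_t$. The output of VCA is an H-basis and equals $V^{r(S)+1}$.*

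*Proof.* Let $E_t$ be spanned by the products $hg$ with $g\in V_j$ and $\deg h\le t-j$. We claim that $\operatorname{span}F^t+E_t$ contains all polynomials of degree at most $t$. Each $x_i$ lies in $\operatorname{span}(F^1\cup V_1)$. The products $F^{t-1}\cdot F^1$, $F^{t-1}\cdot V_1$ and $x_iE_{t-1}$ lie in $\operatorname{span}F^t+E_t$, so the claim follows by induction.

For a polynomial vanishing on $S$, the part in $\operatorname{span}F^t$ is zero by orthonormality. Finally, $F^{r(S)}$ spans all functions on $S$, so $F_{r(S)+1}$ is empty. □

In statements about running time, $S$ is a list of rational points and $L$ is its bit length. A procedure that returns generators is understood to report a bound $t$ on their degrees. By Lemma 2.1, finding such a $t\ge D(S)$ is the same as finding a round at which VCA may stop.

We use ETH through the following consequence of the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT. *There is $\delta_0>0$ such that Subset Sum with $N$ integers of $O(N)$ bits cannot be solved in time $O(2^{\delta_0N})$.* Our reductions are deterministic, so under randomized ETH the lower bounds also hold for randomized algorithms.

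## 3. A Natural but Intractable Goal

The obvious way to improve VCA is to check after each round whether the components found so far suffice. This check is expensive.

**Theorem 3.1.** *Consider the problem of deciding whether $D(S)\le t$.*

1. *For every fixed $t\ge2$ it is coNP-hard. Under ETH it cannot be solved in time $2^{o(m^{1/t})}L^{O(1)}$.*
2. *Under ETH there is $\gamma>0$ such that, for all small $\varepsilon>0$, the instances with $t\ge(\log m)^{1+\varepsilon}$ cannot be solved in time $O(L^{\gamma/\varepsilon})$.*

A reduction has to list every point of $S$, so it cannot hide a solution in $S$. We hide one among the additional common zeros of the low-degree equations of $S$. We need a standard fact about grids.

**Lemma 3.2.** *If a polynomial of degree at most $T$ vanishes at all $a\in\{0,\dots,q-1\}^k$ with $|a|\le T$, then it vanishes on the whole grid.*

*Proof.* On the grid it is a combination of the functions $\prod_i\binom{x_i}{a_i}$, with $a$ in the grid and $|a|\le T$. Suppose some coefficient is nonzero, and take such an $a$ with $|a|$ least. The value at $a$ equals that coefficient, a contradiction. □

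**Lemma 3.3.** *Let $t\ge2$, $k=\lceil N/\lfloor\log t\rfloor\rceil$ and $\bar m=2t\binom{k+t}{t}$. A Subset Sum instance with $N$ items can be converted into a set $S$ of at most $\bar m$ integer points such that $D(S)\le t$ if and only if the instance has no solution. The time taken is polynomial in $\bar m$ and the length of the instance.*

*Proof.* Split the items into $k$ blocks of size at most $\log t$. Choose $g_i$ of degree less than $t$ whose values at $0,\dots,t-1$ list the subset sums of block $i$, with repetitions if needed. With $b$ the target, put
$$c(x)=\sum_i g_i(x_i)-b,\qquad G=\{0,\dots,t-1\}^k .$$
The instance is solvable exactly when $c$ has a zero in $G$.

Let $U=\{u\in G:|u|\le t\}$ and $U^*=U\setminus\{0\}$. If $c$ has a zero in $U$, output $t+1$ collinear points. Otherwise define, for $a\in U$,
$$\psi(\rho)=\prod_{j=1}^{t-1}(1-\rho/j),\qquad h_a(\rho)=\big(c(a)-\rho/t\big)\psi(\rho).$$
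The polynomial $h_a$ has $t$ distinct nonzero integer roots. It satisfies $h_a(0)=c(a)$, and its leading coefficient does not depend on $a$. Introduce a coordinate $y_u$, with unit vector $e_u$, for each $u\in U^*$. Set
$$S=\{(a,\rho e_u):\ u\in U^*,\ a\in\{0,u\},\ h_a(\rho)=0\}.$$
Then $|S|=2t|U^*|\le\bar m$.

*Suppose $c(x^*)=0$ for some $x^*\in G$.* Let $f\in I(S)$ have degree at most $t$, and fix $u\in U^*$. For $a\in\{0,u\}$, the polynomial $f(a,\rho e_u)$ is a scalar multiple of $h_a(\rho)$. Its $\rho^t$ coefficient is the coefficient of $y_u^t$ in $f$, so the two scalars agree. Hence $f(u,0)=\alpha c(u)$, where $\alpha=f(0,0)/c(0)$ does not depend on $u$.

By Lemma 3.2, $f(x,0)=\alpha c(x)$ on all of $G$. Thus $(x^*,0)$ is a zero of $J_t$ outside $S$, and $D(S)>t$.

*Suppose $c$ has no zero in $G$.* The ideal $J_t$ contains:

- the grid equations $\prod_{j=0}^{t-1}(x_i-j)$;
- the products $y_uy_{u'}$ for $u\ne u'$;
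- the products $y_ug(x)$ with $\deg g<t$ and $g(0)=g(u)=0$.

Let $\ell_u$ be an affine function agreeing with $c$ at $0$ and $u$. Then $J_t$ also contains
$$\Phi=c(x)+\sum_{u\in U^*}\Big(\ell_u(x)\big(\psi(y_u)-1\big)-y_u\psi(y_u)/t\Big),$$
because $\deg\Phi\le t$ and $\Phi(a,\rho e_u)=h_a(\rho)$ for $a\in\{0,u\}$.

The grid equations split $\mathbb R[x,y]/J_t$ into one factor for each $a\in G$, in which $x=a$. If $a\notin\{0,u\}$, some admissible $g$ is nonzero at $a$, so $y_u=0$ in that factor. For $t\ge3$, take $g$ to be a product of two affine functions. For $t=2$, one affine function suffices because no three vertices of a cube are collinear. We bound each factor.

- If $a\notin U$, then $\Phi$ becomes the nonzero constant $c(a)$, and the factor is zero.
- If $a=u\in U^*$, the factor is a quotient of $\mathbb R[y_u]/(h_u)$, of dimension at most $t$.
- If $a=0$, then $y_u\Phi=0$ gives $y_uh_0(y_u)=0$, and $\Phi=0$ expresses $1$ through the monomials $y_u^j$ with $1\le j\le t$. These $t|U^*|$ monomials span the factor.

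The total dimension is at most $|S|$, so $J_t=I(S)$. □

*Proof of Theorem 3.1.* For fixed $t$ we have $\bar m=O(N^t)$, which gives part 1.

For part 2, take $t=\lceil N^{1+\varepsilon}\rceil$. Then
$$\log\bar m\le\log 2t+k\log\big(e(1+t/k)\big)=\Big(\frac{\varepsilon}{1+\varepsilon}+o(1)\Big)N .$$
For large $N$ this gives $t\ge(\log m)^{1+\varepsilon}$. Both $L$ and the time of the reduction are at most $2^{C\varepsilon N}$, for an absolute constant $C$. An algorithm with time $O(L^{\gamma/\varepsilon})$ therefore contradicts ETH when $\varepsilon,\gamma<\delta_0/C$. □

### 3.1. Approximation Is Hard Too

The construction above only distinguishes $D(S)\le t$ from $D(S)>t$. A different one creates a logarithmic gap.

**Theorem 3.4.** *For every constant $C\ge2$, it is coNP-hard to distinguish $D(S)=2$ from $D(S)>C$. Under ETH, if $\rho(m)=o(\log m)$, then no polynomial-time algorithm always returns a number $t$ with $D(S)\le t\le\rho(m)D(S)$.*

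*Proof.* Write a Subset Sum instance as $v(x)=w\cdot x-b=0$ with $x\in\{0,1\}^N$, and fix an integer $T\ge1$. First examine all $x$ with $|x|\le T$. If one is a solution, the instance is decided, and we may output $T+1$ collinear points. Otherwise set
$$S=\{(x,\,v(x)z):\ x\in\{0,1\}^N,\ z\in\{0,1\}^T,\ |z|=|x|\}.$$
This set has $m=\sum_j\binom Nj\binom Tj=\binom{N+T}{T}$ points.

*Suppose there is no solution.* In coordinates $(x,y)$, the quadrics
$$x_i^2-x_i,\qquad y_j\big(y_j-v(x)\big),\qquad |y|-v(x)|x|$$
vanish on $S$. The quotient by these quadrics has one factor for each $x\in\{0,1\}^N$. Since $v(x)\neq0$, the substitution $y=v(x)z$ identifies that factor with the functions on $\{z\in\{0,1\}^T:|z|=|x|\}$. The total dimension is $m$, so $D(S)=2$.

*Suppose $x^*$ is a solution.* Let $f=\sum_\alpha f_\alpha(x)y^\alpha\in I(S)$ have degree at most $T/2$. We symmetrize over $z$, as in Minsky and Papert (1969). With $s(\alpha)$ the size of the support of $\alpha$, define
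$$\bar f(x)=\sum_\alpha f_\alpha(x)\,v(x)^{|\alpha|}\binom{|x|}{s(\alpha)}\Big/\binom{T}{s(\alpha)}.$$
This polynomial has degree at most $2\deg f\le T$. For Boolean $x$ with $|x|\le T$, it is the average of $f(x,v(x)z)$ over $|z|=|x|$, and so it is zero. Lemma 3.2 gives $\bar f(x^*)=0$.

Since $v(x^*)=0$, we have $\bar f(x^*)=f(x^*,0)$. The point $(x^*,0)$ is not in $S$, because $|x^*|>T$. Hence $D(S)>T/2$.

A constant $T\ge2C$ proves the first assertion. For the second, take $T=\lceil\delta N\rceil$, so that $\log m\le T\log(e(1+1/\delta))$. For fixed $\delta$ and large $N$ we have $2\rho(m)\le T/2$, so the algorithm separates the two cases. The total time is $2^{O(\delta\log(1/\delta))N}N^{O(1)}$, contradicting ETH for small $\delta$. □

## 4. The StopTest Algorithm

We now describe a test that matches Theorem 3.1. Its main task is to find a zero $z$ of $J_t$ outside $S$. A search in $n$ variables is too costly, so we search in
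$$\kappa=\min\Big\{k\ge1:\binom{k+t}{t}>m\Big\}$$
variables.

Let $\Pi$ be the space of polynomials of degree at most $t$ in $y_1,\dots,y_\kappa$, and write $\partial=\partial/\partial y_1$. For a $\kappa\times n$ matrix $A$, put
$$K_A=\{P\in\Pi:\ P(Ap)=0\text{ for all }p\in S\}.$$
This space is nonzero by the choice of $\kappa$. Projection by $A$ may create false zeros, so it is not enough to solve the equations in $K_A$. Instead, we construct a short list of rational maps, one of which recovers $z$ from $Az$. We then substitute these maps into the original equations.

> **StopTest**$(S,t)$, for $2\le t<m$
>
> 1. Compute a Gröbner basis of $I(S)$ for a graded order. Let $\mathcal G$ be its elements of degree at most $t$.
> 2. If the gradients of $\mathcal G$ have rank less than $n$ at some $p\in S$, return **continue**.
> 3. Draw the entries of $A$ independently and uniformly from $\{1,\dots,16tm\}$. Let $a$ be its first row.
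> 4. For each $P$ in a basis of $K_A$:
>    - Find $P_1,\dots,P_n\in\Pi$ with $P_j(Ap)=p_j\,\partial P(Ap)$ for all $p\in S$. Skip $P$ if there are none.
>    - For $\beta=1,\dots,t$, let $\varphi=(\partial^{\beta-1}P_1,\dots,\partial^{\beta-1}P_n)/\partial^\beta P$. Return **continue** if some $y\in\mathbb C^\kappa$ satisfies $\partial^\beta P(y)\ne0$, $\ g(\varphi(y))=0$ for all $g\in\mathcal G$, and $a\cdot\varphi(y)\notin a\cdot S$.
> 5. Return **stop**.

*Figure 1. Testing whether VCA may stop after round $t$.*

## 5. Analysis

We analyze StopTest first and then the degree reached by VCA.

### 5.1. The Cost of Exact Stopping

**Theorem 5.1.** *If $D(S)\le t$, StopTest returns* stop. *Otherwise it returns* continue *with probability at least $3/4$. Its running time is $t^{O(\kappa)}L^{O(1)}$. This is $2^{O(m^{1/t})}L^{O(1)}$ for fixed $t$, and $L^{O(1/\varepsilon)}$ when $t\ge(\log m)^{1+\varepsilon}$ with $0<\varepsilon\le1$.*

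Trying each $t$, with repetitions to reduce the error, therefore computes $\max\{D(S),\lceil(\log m)^{1+\varepsilon}\rceil\}$ in randomized polynomial time. Correctness comes from the next lemma.

**Lemma 5.2.** *Let $z\in\mathbb C^n$ be a zero of $J_t$. There are $\beta\in\{1,\dots,t\}$ and a nonzero polynomial $\Delta(A)$ of degree at most $t(2m+1)$ such that the following hold whenever $\Delta(A)\ne0$.*

1. *The polynomials $P_j$ of step 4 exist for every $P\in K_A$.*
2. *Some $P\in K_A$ has $\partial^\beta P(Az)\ne0$.*
3. *For every $P\in K_A$ and every choice of $P_j$, we have $z_j\,\partial^\beta P(Az)=\partial^{\beta-1}P_j(Az)$.*

*Proof.* Let $M(A)$ be the matrix whose rows are the functionals $P\mapsto P(Ap)$, $p\in S$, in the monomial basis of $\Pi$. Let $\lambda_b(A)$ be the row of $P\mapsto\partial^bP(Az)$. All entries have degree at most $t$ in $A$. Let $\sigma$ be the rank of $M$ over the field $\mathbb C(A)$.

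If $P\in K_A$, then $P(Ax)$ vanishes on $S$ and has degree at most $t$, so it vanishes at $z$. Thus $\lambda_0$ lies in the row space of $M$ over $\mathbb C(A)$.

Suppose all of $\lambda_0,\dots,\lambda_t$ did. Then, whenever $M(A)$ has rank $\sigma$, every $P\in K_A$ would vanish on the line $Az+\mathbb Ce_1$. For invertible $g$, the matrix $M(gA)$ has the same rank, and $P\circ g^{-1}\in K_{gA}$. So $P$ would vanish on every line through $Az$, contradicting $K_A\ne0$.

Let $\beta$ be the first index with $\lambda_\beta$ outside the row space. Let $\Delta$ be the product of a nonzero $\sigma$-minor of $M$ and a nonzero $(\sigma+1)$-minor of $M$ with $\lambda_\beta$ appended. Assertion 2 follows.

Fix $A$ with $\Delta(A)\neq0$, and $P\in K_A$. By Cramer's rule, $P$ extends to an analytic family $P^{A'}\in K_{A'}$ for $A'$ near $A$. Differentiating $P^{A'}(A'p)=0$ shows that $P_j=-\partial P^{A'}/\partial A'_{1j}$, taken at $A'=A$, satisfies assertion 1.

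Cramer's rule also gives analytic functions $c_p$ such that
$$\partial^{\beta-1}Q(A'z)=\sum_{p\in S}c_p(A')\,Q(A'p)\qquad\text{for all }Q\in\Pi .$$
Take $Q=P$ and differentiate in $A'_{1j}$ at $A$. Since $P(Ap)=0$, we get
$$z_j\,\partial^\beta P(Az)=\sum_pc_p(A)\,p_j\,\partial P(Ap)=\sum_pc_p(A)P_j(Ap).$$
The preceding identity with $Q=P_j$ identifies the last sum with $\partial^{\beta-1}P_j(Az)$. □

*Proof of Theorem 5.1.* The set $\mathcal G$ generates $J_t$. We have $J_t=I(S)$ exactly when the complex zero set of $\mathcal G$ is $S$ and its gradients have rank $n$ at each point of $S$. So the answer *continue* is always correct.

If $D(S)>t$ and step 2 passes, fix a zero $z\notin S$. The polynomial $\Delta(A)\prod_{p\in S}a\cdot(z-p)$ is nonzero and has degree at most $4tm$. By the Schwartz–Zippel lemma it is nonzero at the chosen $A$ with probability at least $3/4$. Lemma 5.2 then gives a basis element $P$ and an index $\beta$ with $\varphi(Az)=z$, so step 4 returns *continue*.

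For the running time, step 1 is the algorithm of Möller and Buchberger (1982). It returns at most $mn$ polynomials with at most $m+1$ terms each. Their coefficients solve linear systems of polynomial bit size. The remaining linear algebra is also polynomial, since $\dim\Pi\le(t+1)m$.

To search for $y$, identify $\mathbb C^\kappa$ with $\mathbb R^{2\kappa}$ and put $Q=\partial^\beta P$. The equations become the single equation
$$\sum_{g\in\mathcal G}\big(Q^tg(\varphi)\big)\overline{\big(Q^tg(\varphi)\big)}=0,$$
together with $Q\overline Q>0$. The last condition of step 4 says that $a\cdot\varphi(y)$ is either non-real or has real part in one of at most $m+1$ open intervals. After clearing denominators we have at most $m+2$ systems, each with at most four polynomials of degree at most $2t^2$.

Renegar (1992) decides a system of $s$ real polynomial conditions of degree $d$ in $\nu$ variables in time $(sd)^{O(\nu)}$ times a polynomial in the bit size. This gives $t^{O(\kappa)}L^{O(1)}$.

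For fixed $t$ we have $\kappa=O(m^{1/t})$. Now let $t\ge(\log m)^{1+\varepsilon}$ and $j=\kappa-1$, which we may assume is positive. From $2^{\min(j,t)}\le\binom{j+t}{j}\le m$ we get $j\le\log m\le t^{1/(1+\varepsilon)}$. Hence $m\ge(t/j)^j\ge t^{j\varepsilon/(1+\varepsilon)}$, and $t^\kappa\le m^{2+1/\varepsilon}$. □

### 5.2. The Degree Reached by VCA

**Theorem 5.3.** *Let $D\ge2$ be an integer such that $J_D$ has finitely many complex zeros, for example $D=D(S)$. Then every polynomial output by VCA has degree at most*
$$r(S)+1\le(D-1)\left\lceil\frac{\log m}{\log\frac{D+1}{2}}\right\rceil .$$

The number $r(S)+1$ is computable in polynomial time by linear algebra. It approximates $D(S)$ within $O(\log m)$, matching Theorem 3.4. The bound is also nearly attained.

**Proposition 5.4.** *For all integers $D,k\ge2$ there is a set of $m=D^k-1$ points with $D(S)\le D$ for which every H-basis, including the output of VCA, has an element of degree at least $(D-1)k$.*

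*Proof.* Take $S=\{(1,a)/|a|:\ 0\ne a\in\{0,\dots,D-1\}^k\}$, in coordinates $x_0,\dots,x_k$. It satisfies
$$\sum_{j\ge1}x_j=1,\qquad\prod_{i=0}^{D-1}(x_j-ix_0)=0\quad(1\le j\le k).$$
These equations have no complex solution with $x_0=0$, so $x_0$ is invertible in their quotient ring. Setting $a_j=x_j/x_0$ identifies that ring with the functions on the nonzero grid points. Thus $D(S)\le D$.

Let $f\in I(S)$ have degree $t<(D-1)k$ and leading form $f_t$. The polynomial $|a|^tf((1,a)/|a|)$ has degree at most $t$ and vanishes at all nonzero grid points. By Lemma 3.2, applied from the opposite corner, it vanishes at $0$. This says $f_t(1,0,\dots,0)=0$.

If an H-basis consisted of such $f$, the leading form of every element of $I(S)$ would vanish at this point. But $\prod_{p\in S}(x_0-p_0)$ has leading form $x_0^m$. □

To prove Theorem 5.3, we reduce the dimension while controlling how many points lie on any curve. For a finite set $\Gamma$ in complex projective space, put
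$$\lambda(\Gamma)=\sup_C\frac{\sum_{p\in\Gamma}\operatorname{mult}_pC}{\deg C},$$
where $C$ ranges over irreducible curves. This is the reciprocal of the multipoint Seshadri constant.

**Lemma 5.5.** *Let $n>k\ge2$ and $D\ge 2$. Let $\Gamma\subset\mathbb P^n$ have $m\le(\frac{D+1}2)^k$ points, with $\lambda(\Gamma)\le D$. Then some linear projection $\pi$ to $\mathbb P^k$ is defined and injective on $\Gamma$ and satisfies $\lambda(\pi\Gamma)\le D$.*

*Proof.* Represent the points by vectors $p_1,\dots,p_m$ with coordinates in a countable algebraically closed field $K\subset\mathbb C$. Choose a $(k+1)\times(n+1)$ matrix $B_0$ whose entries are algebraically independent over $K$. Its projection is defined and injective on $\Gamma$. Suppose some irreducible curve $C_0$ has ratio greater than $D$ for the projected points.

**A generic point.** Let $K_1\supset K(B_0)$ be a countable algebraically closed field of definition for $C_0$. Choose $g\in GL_{k+1}$ generic over $K_1$, and let $K_2$ be the algebraic closure of $K_1(g)$. Put $B=gB_0$ and $C=gC_0$, and let $\pi$ be the projection given by $B$. Then
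$$\sum_i\operatorname{mult}_{\pi p_i}C>D\deg C.\tag{1}$$
Let $y$ be a generic point, over $K_2$, of the affine cone $\hat C$. The pair $(g,g^{-1}y)$ is generic in $GL_{k+1}\times\hat C_0$ over $K_1$. Hence, for $f\in K[Y,X]$ in a vector variable $Y$ and a matrix variable $X$,
$$f(y,B)=0\ \Longrightarrow\ f(hy',hB)=0\ \text{ for all square matrices }h\text{ and all }y'\in\hat C.\tag{2}$$
In particular, the entries of $B$ are algebraically independent over $K$.

Let $\mathcal T$ be the common kernel of the differentials at $(y,B)$ of all $f\in K[Y,X]$ that vanish there. In characteristic zero, $\mathcal T$ is also the set of vectors $(\delta y,\delta B)$, where $\delta$ ranges over the $K$-derivations of $\mathbb C$. By (2), it contains $(y,0)$ and all $(hy,hB)$.

Let $\mathcal N$ be the annihilator of $\mathcal T$, with elements written $(c,\Xi)$. Since $\delta B$ can be any matrix, every nonzero element of $\mathcal N$ has $c\ne0$. We distinguish two cases using the quadrics
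$$\omega_{abj}=c_a\Xi_{bj}-c_b\Xi_{aj}.$$

**Case 1: the $\omega_{abj}$ have no common zero in $\mathcal N\setminus\{0\}$.** By the Nullstellensatz, there is $e\ge2$ such that they generate all forms on $\mathcal N$ of degree at least $e$. Iterating, every form on $\mathcal N$ is a linear combination of products of these quadrics with a monomial of degree less than $e$.

Let $\mu$ be large, and put $d=\lceil\frac{D+1}2(\mu+k)\rceil$. Then $\binom{d+k}{k}>m\binom{\mu+k-1}{k}$. So over $K(X)$ there is a nonzero form of degree $d$ in $Y$ with multiplicity at least $\mu$ at each $Xp_i$. Clearing denominators gives a nonzero $P\in K[Y,X]$ lying in $I_i^\mu$ for all $i$, where $I_i$ is generated by the entries of $Y-Xp_i$.

Let $\beta$ be the order of vanishing of $P$ at $(y,B)$, and let $\nu=\max(\mu,\beta)$. Suppose $\pi p_i\in C$. By (2), all derivatives of $P$ of order less than $\beta$ vanish at $(Bp_i,B)$. As $B$ is generic, they vanish on the whole subspace $Y=Xp_i$. Thus $P\in I_i^\nu$ for these $i$.

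The functional $\phi\mapsto(\phi(\partial_Y,\partial_X)P)(y,B)$ on forms of degree $\beta$ is nonzero. It kills the forms vanishing on $\mathcal N$. Indeed, these are generated by the linear forms given by vectors of $\mathcal T$, and each partial derivative of $P$ of order $\beta-1$ lies in $K[Y,X]$ and vanishes at $(y,B)$.

We can therefore apply $s\le\beta/2$ operators $\omega_{abj}(\partial)$, and fewer than $e$ further partial derivatives, to obtain a polynomial $P'$ with $P'(y,B)\ne0$.

Each $\omega_{abj}(\partial)$ lowers the degree in $Y$ by one. Although it has order two, it lowers the order along $I_i$ by at most one. To see this, put $\theta_{bj}=\partial_{X_{bj}}+p_{ij}\partial_{Y_b}$. This derivation kills $Y-Xp_i$, so it preserves every power of $I_i$, and
$$\omega_{abj}(\partial)=\partial_{Y_a}\theta_{bj}-\partial_{Y_b}\theta_{aj}.$$

Hence $P'(Y,B)$ is a form of degree at most $d-s$ that does not vanish on $C$. It has multiplicity at least $\nu-s-e$ at each $\pi p_i\in C$. Bézout's theorem, together with $s\le\nu/2$ and $\mu\le\nu$, gives
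$$\frac{\sum_i\operatorname{mult}_{\pi p_i}C}{\deg C}\le\frac{d-s}{\nu-s-e}\le D+\frac{(D+1)k/2+1+De}{\mu/2-e}.$$
Since $e$ does not depend on $\mu$, letting $\mu\to\infty$ contradicts (1).

**Case 2: they have a common zero in $\mathcal N\setminus\{0\}$.** Here we lift $C$ to $\mathbb P^n$. The zero has the form $(c,-cv^\top)$ with $c\ne0$. Pairing it with all $(hy,hB)$ gives $y=Bv$. Pairing it with $(y,0)$ gives $c^\top y=0$. The nonzero row vector $\eta=c^\top B$ therefore satisfies
$$\eta v=0,\qquad \eta\,\delta v=c^\top\big(\delta y-(\delta B)v\big)=0\quad\text{for all }\delta.\tag{3}$$

Any pair $([v],[\eta])$ with $\eta v=0$ and $\eta\,\delta v=0$ for all $\delta$ has transcendence degree at most $n-1$ over $K$. Indeed, these conditions are invariant under scaling, so we may scale one coordinate of $v$ to $1$. Let $q$ be the transcendence degree of $K(v)$. The vector $v$ and its derivatives with respect to a transcendence basis are $q+1$ independent vectors over $K(v)$. They confine $[\eta]$ to a linear space of dimension $n-1-q$ over that field.

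Fix $i$, and put $u=v+\tau p_i$ with $\tau$ transcendental over $K_2(v,c)$. Let $W$ be the Zariski closure of $([u],[\eta])$ over $K$. Let $W^\circ$ consist of its points $([u'],[\eta'])$ with $\eta'u'=0$. Then $\dim W^\circ\le n-1$:

- If $\eta p_i=0$, then $\eta u=\eta\,\delta u=0$ by (3), so $\dim W\le n-1$.
- If $\eta p_i\neq0$, then $W^\circ$ is a proper closed subset of the irreducible variety $W$. Also $\dim W\le n$, since $[u]$ lies on a line defined over $K([v])$.

For each point of $W^\circ$, the $(k+1)$-dimensional spaces $R$ of row vectors with $\eta'\in R$ and $Ru'=0$ form a Grassmannian of dimension $k(n-1-k)$. We have
$$n-1+k(n-1-k)<(k+1)(n-k),$$
so the row space of the generic matrix $B$ is not among them. It follows that
$$Z_i=\{[u']:\ ([u'],[\eta'])\in W\text{ for some }\eta'\text{ in the row space of }B\}$$
is disjoint from the center $\mathbb P(\ker B)$ of the projection.

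Let $C'$ be the closure of $[v]$ over $K_2$. The set $Z_i$ is closed, is defined over $K_2$, and contains $[v+\tau p_i]$. So it contains $C'$ and every line joining $[p_i]$ to another point of $C'$. In particular $C'$ avoids the center, and $\pi:C'\to C$ is finite and surjective. If $w$ is its degree, then $C'$ is an irreducible curve of degree $w\deg C$.

Consider a branch $v(\zeta)$ of $C'$ lying over $\pi p_i$. It is centered at $[p_i]$, since otherwise the line through $[v(0)]$ and $[p_i]$ would meet the center. After rescaling, write $v(\zeta)=p_i+\zeta^a\xi(\zeta)$, with $\xi(0)$ independent of $p_i$.

The line through $p_i$ and $\xi(0)$ lies in $Z_i$, because $Z_i$ is closed. Thus $Bp_i$ and $B\xi(0)$ are independent, and $[Bv(\zeta)]$ approaches $\pi p_i$ to the same order $a$. Summing over branches gives $\operatorname{mult}_{p_i}C'=w\operatorname{mult}_{\pi p_i}C$. Now (1) contradicts $\lambda(\Gamma)\le D$. □

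*Proof of Theorem 5.3.* Let $k$ be the ceiling in the statement. If $k=1$, then $D\ge3$ and $r(S)+1\le m\le(D+1)/2\le D-1$. So assume $k\ge2$, and append zero coordinates to make $n>k$.

Embed $S$ in $\mathbb P^n$. No curve through a point of $S$ lies in the zero set of all equations of $S$ of degree at most $D$. Bézout's theorem gives $\lambda(S)\le D$. Take $\pi$ from Lemma 5.5.

Blow up $\mathbb P^k$ at $\pi S$. Let $H$ be the hyperplane class and $E$ the sum of the exceptional divisors. The class $DH-E$ is nef because $\lambda(\pi S)\le D$. It is big because $(DH-E)^k=D^k-m>0$.

The Kawamata–Viehweg theorem says that on a smooth complex projective variety, the canonical class plus a nef and big class has no higher cohomology (Lazarsfeld, 2004, Theorem 4.3.1). Here the canonical class is $-(k+1)H+(k-1)E$. Adding $k(DH-E)$ gives
$$H^1(tH-E)=0\qquad\text{for }t=k(D-1)-1 .$$
So forms of degree $t$ take arbitrary values on $\pi S$. Composing with $\pi$ and taking real parts gives $r(S)\le t$. Lemma 2.1 completes the proof. □

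## 6. Related Work

Polynomial-time construction of $I(S)$ goes back to Möller and Buchberger (1982), and Heldt et al. (2009) developed an approximate version. Later analyses improve the bound on the number of generators (Kera and Hasegawa, 2021) or bound the degree in terms of a positive tolerance (Wirth et al., 2023). Kera and Hasegawa (2020) discard components using a gradient test. Section 3 limits what any efficient pruning rule can guarantee.

Gesmundo et al. (2023) determine when the low-degree equations of *general* points cut out those points. Hardness is familiar when the input is a system of equations (see Spencer and Rolnick, 2015). We know of no earlier hardness result for $D(S)$, where the input lists all the points. Recovering coordinates by differentiating an eliminant is Kronecker's idea, also used by Rouillier (1999). Lemma 5.2 applies it to zeros that are not in the input.

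The closest results to Theorem 5.3 come from two directions. Chardin and Philippon (1999) give an interpolation bound of order $nD$ for isolated solutions, which grows with the dimension. The conjecture of Eisenbud, Green and Harris (1993), proved in characteristic zero in a recent preprint (OpenAI, 2026), gives the sharper bound $r(S)\le(D-1)\log m/\log D$ when $S$ lies in a finite *projective* complete intersection of forms of degree $D$. Generators of an affine ideal may share positive-dimensional components at infinity. Theorem 5.3 allows this and does not use that result.

Several ideas in Section 5.2 are borrowed. Differentiating an auxiliary polynomial in its parameters follows Ein, Küchle and Lazarsfeld (1995). Case 2 adapts the transversality of polar varieties (Teissier, 1982). Passing from Seshadri constants to interpolation is due to Demailly (1992), and Banerjee (2024) uses projections to study Cayley–Bacharach sets. Proposition 5.4 is the Cayley–Bacharach property of a grid with one point sent to infinity.

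## 7. Application to Classification

Theorem 7.1 of Livni et al. separates classes that lie in disjoint algebraic sets. They observe that one need only keep enough components to make these sets disjoint. Checking this condition is itself hard.

**Corollary 7.1.** *Fix $t\ge2$. Given two finite classes of integer points, it is coNP-hard to decide whether the real zero sets of their vanishing components of degree at most $t$ are disjoint.*

*Proof.* Use the notation of Lemma 3.3. If $c$ has a zero in $U$, output two classes of $t+1$ points on one line. Otherwise take the classes $S$ and $U\times\{0\}$. By Lemma 3.2 and the grid equations, the zero set for the second class is $G\times\{0\}$. If the instance has no solution, the zero set for the first class is $S$, which misses $G\times\{0\}$. If $c(x^*)=0$ with $x^*\in G$, both zero sets contain $(x^*,0)$. □

## 8. Discussion

On exact data, the degree reached by VCA is within a logarithmic factor of the least possible. Under ETH, no polynomial-time replacement improves this factor by more than a constant. The hard cases are those of small generating degree, since above $(\log m)^{1+\varepsilon}$ the optimum can be found in randomized polynomial time.

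Two questions remain open. Apart from rounding, Theorem 5.3 and Proposition 5.4 differ by the factor $\log D/\log\frac{D+1}2$, which is below $1.71$ and tends to $1$ as $D$ grows. We do not know whether it can be removed. Our results also concern zero tolerance only, and an analogue for noisy data would first need a robust definition of $D(S)$.
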